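# Sharp limits to the $\Pi_2^P$-hardness of approximating quantified variants of SAT and Not-All-Equal SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Döcker, Dorn, Linz, and Semple showed that ∀∃ 3-SAT and ∀∃ Not-All-Equal 3-SAT stay $\Pi_2^P$-complete when variables appear very few times, and asked about approximation. We study the problem of distinguishing true formulas from those in which some assignment to the universal variables forces at least $g$ violated clauses.

In the first part, there are $p$ universal variables and $g=cp$ for a constant $c>0$. Consider ∀∃ 3-SAT where each universal variable appears $s_1\ge1$ times unnegated and $s_2\ge1$ times negated, and each existential variable appears twice with each sign. The problem is $\Pi_2^P$-hard if $c<s_1s_2/(s_1+s_2)$, and in NP otherwise. For monotone ∀∃ Not-All-Equal 3-SAT with $s$ appearances per universal and four per existential variable, the threshold is $s/2$.

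In the second part, each of $m$ clauses has $k$ distinct variables, at most one of them universal. For $k\ge5$, we show that ∀∃ Not-All-Equal $k$-SAT is $\Pi_2^P$-hard with $g=(2^{1-k}-\varepsilon)m$. A random assignment shows that this is optimal. However, under any constant bound on the appearances of the universal variables alone, the problem is in NP for small $\varepsilon$. Both results hold for ∀∃ $k$-SAT, with $2^{-k}$ in place of $2^{1-k}$, if each universal variable appears equally often with both signs.

## 1 Introduction

Gap versions of the satisfiability problem are the usual starting point for inapproximability proofs, and their usefulness depends on the size of the gap. Without quantifiers, the best possible gaps are known. Håstad [13] showed that, even on satisfiable instances, it is NP-hard to beat a random assignment by a constant fraction of the clauses. This holds for $k$-SAT with $k\ge3$ and for Not-All-Equal $k$-SAT (NAE-$k$-SAT) with $k\ge4$. If *all* variables appear a bounded number of times, then a random assignment can be beaten in polynomial time [12].

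Less is known on the second level of the polynomial hierarchy. Ko and Lin [16] proved that ∀∃ 3-SAT is $\Pi_2^P$-hard with some constant gap. Haviv, Regev, and Ta-Shma [14] extended this to formulas in which universal variables appear at most twice and existential variables at most three times. Such formulas have recently been used to study the covering radius of sparse codes [1].

Döcker, Dorn, Linz, and Semple [9] established $\Pi_2^P$-completeness for variants with exactly prescribed numbers of appearances (see also [8]). For example, monotone ∀∃ NAE-3-SAT is $\Pi_2^P$-complete if each clause has at most one universal variable and each universal variable appears only once. They left open whether their variants are $\Pi_2^P$-hard to approximate.

In this paper, we investigate how large a gap such restrictions allow. Let $\nu(\Phi)$ be the largest number of violated clauses that an assignment to the $p$ universal variables of $\Phi$ can force. For the families ∀∃ 3-SAT-$(s_1,s_2,2,2)$ and Monotone ∀∃ NAE-3-SAT-$(s,4)$ of [9], with $s_1,s_2,s\ge1$, we find the exact constant $c$ at which distinguishing $\nu=0$ from $\nu\ge cp$ drops from $\Pi_2^P$-hard to NP. It is $s_1s_2/(s_1+s_2)$ and $s/2$, respectively (Theorem 3.1). The hard instances have many more clauses than universal variables. We therefore also deduce from [14] that every $\Pi_2^P$-complete variant in [9] is hard with a gap of some constant fraction of its clauses (Corollary 3.1).

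Our main results concern the best such fraction when each clause has $k$ distinct variables, at most one of them universal. For every $k\ge5$, it is $\Pi_2^P$-hard to beat a random assignment for ∀∃ NAE-$k$-SAT (Theorem 4.1). We know of no earlier optimal $\Pi_2^P$-hardness gap for a satisfiability problem. In this result, the universal variables cannot be made to appear boundedly often unless the polynomial hierarchy collapses. Any constant bound places the problem in NP for gaps close to the optimum, even if the existential variables are unrestricted (Theorem 4.2). Both results extend to ∀∃ $k$-SAT with each universal variable appearing equally often with both signs.

We build on several known ideas. Kumar and Sivakumar [17] applied list decoding to NP witnesses, and Umans [20] used dispersers to amplify gaps on the second level. Theorem 4.1 uses the long code [2], Håstad's Fourier method [13], Khot's smoothing of games [15], and a game that decodes its input in the spirit of Dinur and Harsha [7]. The new difficulty is that, in our reduction, the existential variables of a no-instance can encode valid proofs for many wrong universal assignments, and a sum of three of these modulo 2 may be the right one. We design a test in which only Fourier coefficients of degree one can give an advantage.

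Section 2 contains definitions and the results that we use. Section 3 treats the variants from [9], and Section 4 treats the random assignment threshold. Each of these two sections opens with the constructions that its reductions need.

## 2 Preliminaries

We write 0 and 1 for the truth values, and call $1-y$ the *complement* of $y\in\{0,1\}^N$. Let $\Phi=\forall u\,\exists x\,\varphi$ be a quantified formula with $p\ge1$ universal variables and $m\ge1$ clauses. Clauses may be repeated and are counted with multiplicity. In a SAT problem, a clause is *violated* if all its literals are false. In an NAE problem, it is violated if all its literals have the same value. Otherwise, it is *satisfied*. Set
$$\nu(\Phi)=\max_u\min_x\ (\text{number of clauses violated by }(u,x)).$$
Thus $\Phi$ is a yes-instance precisely if $\nu(\Phi)=0$. For a problem $X$ and a positive function $g$ of $p$ and $m$, we consider the following promise problem.

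**Gap$_g$ $X$**
**Input.** An instance $\Phi$ of $X$ with $\nu(\Phi)=0$ or $\nu(\Phi)\ge g$.
**Question.** Is $\nu(\Phi)=0$?

Hardness refers to polynomial-time many-one reductions that respect the promise. The problem is *in NP* (resp. *in co-NP*) if a language in that class contains all instances with $\nu=0$ and none with $\nu\ge g$. It is then not $\Pi_2^P$-hard unless NP = co-NP.

We use four choices of $X$, with all parameters fixed.

- **∀∃ 3-SAT-$(s_1,s_2,t_1,t_2)$.** Each clause has three distinct variables. Each universal variable has exactly $s_1$ unnegated and $s_2$ negated appearances. For existential variables, these numbers are $t_1$ and $t_2$. The *balanced* version has equally many universal and existential variables.
- **Monotone ∀∃ NAE-3-SAT-$(s,t)$.** Each clause has three distinct variables, none negated. Universal variables appear exactly $s$ times and existential variables exactly $t$ times.
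- **Fair ∀∃ NAE-$k$-SAT.** Each clause consists of $k$ literals on distinct variables, at most one of which is universal. We set $\mu=2^{1-k}$.
- **Fair ∀∃ $k$-SAT.** The clauses are as in the previous problem, and each universal variable appears equally often unnegated and negated. We set $\mu=2^{-k}$.

In the two fair problems, for every $u$, a uniformly random $x$ violates exactly $\mu m$ clauses in expectation. This gives the following bound.

**Observation 2.1.** *Every instance of a fair problem has $\nu(\Phi)\le\mu m$.*

**Codes, proofs, and games.** For a circuit $\Gamma(y,w)$ with $y\in\{0,1\}^N$, let $S(\Gamma)$ be the set of all $y$ such that $\Gamma(y,w)=1$ for some $w$. We need three published results.

**(T1)** *List decoding* [11]. For each fixed $\gamma>0$, there are codes $\mathrm{Enc}\colon\{0,1\}^p\to\{\pm1\}^n$, computable in time polynomial in $p$, with the following property. Given $\sigma\in\{\pm1\}^n$, one can list in polynomial time all $a$ with $|\langle \mathrm{Enc}(a),\sigma\rangle|\ge\gamma n$.

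**(T2)** *PCPs of proximity* [3, 6]. For each fixed $\gamma>0$, there are $\kappa>0$ and a polynomial-time algorithm that turns $\Gamma$ into a CNF formula $\psi(y,z)$ with three distinct variables per clause. Each $y\in S(\Gamma)$ extends to a satisfying assignment of $\psi$. If $(y,z)$ violates less than a $\kappa$ fraction of the clauses, then $y$ is within Hamming distance $\gamma N$ of a member of $S(\Gamma)$.

This result is usually stated without $w$. To obtain our form, apply it to a circuit that reads $w$ and $|w|+1$ copies of $y$, checks that the copies agree, and evaluates $\Gamma$. Then identify the copies, discard tautologies, and expand short clauses using new variables.

**(T3)** *Concentration under parallel repetition* [19]. Fix $\omega<1$, $\eta>0$, and a bound on the number of answers. For all sufficiently large $L$, the following holds for every two-player one-round game of value at most $\omega$ that obeys this bound. If $L$ independent copies are played in parallel, then any strategy wins at least $(\omega+\eta)L$ of them with probability at most $\eta$.

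**Enforcers.** An enforcer is a formula that imposes a condition on its arguments by means of new existential variables. Each copy has its own new variables. The enforcer
$$\mathcal S(\ell_1,\ell_2,\ell_3)=(\ell_1\vee\bar a\vee b)\wedge(\ell_2\vee\bar b\vee c)\wedge(\ell_3\vee a\vee\bar c)\wedge(a\vee b\vee c)\wedge(\bar a\vee\bar b\vee\bar c)$$
of Berman, Karpinski, and Scott [4] can be satisfied precisely if some $\ell_i$ is true. As in [4] and [9, Section 3.1], we combine copies of it:
$$\mathrm{True}(d)=\mathcal S(d,e,e)\wedge\mathcal S(d,\bar e,\bar e),\qquad \mathrm{Pad}(\ell)=\mathcal S(\ell,e,\bar e)\wedge\mathcal S(e,\bar e,f)\wedge\mathcal S(f,\bar f,\bar f).$$
The first can be satisfied precisely if $d=1$, and the second can always be satisfied. Their new variables appear exactly twice with each sign.

For NAE problems, we use the constant-size monotone enforcers $\mathrm{EQ}(x,y)$, $\mathrm{NE}(x,y)$, and $\mathrm{P1}(x)$ of Darmann and Döcker [5], which are displayed in [9, Section 4.1]. They can be satisfied precisely if $x=y$, precisely if $x\ne y$, and always, respectively. Each argument appears once. Each new variable appears at most four times, and exactly four times in $\mathrm{P1}$. In all of these enforcers, every clause has three distinct variables.

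## 3 Hardness of gap versions with bounded variable appearances

Fix positive integers $s_1,s_2,s$. In the *SAT case*, $X$ denotes ∀∃ 3-SAT-$(s_1,s_2,2,2)$. In the *NAE case*, $X$ denotes Monotone ∀∃ NAE-3-SAT-$(s,4)$, and we put $s_1=s_2=s$. In both cases, let $\theta=s_1s_2/(s_1+s_2)$.

### 3.1 New enforcers

Our first enforcer accepts every string if a given formula is true. Otherwise, all strings that it accepts are nearly uncorrelated with one particular string.

**Lemma 3.1.** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. From an instance $\Phi_0$ of ∀∃ 3-SAT, one can compute in polynomial time a circuit $\Gamma$ such that $S=S(\Gamma)\subseteq\{0,1\}^N$ is closed under complements and the following hold.*

*(i) If $\Phi_0$ is a yes-instance, then $S=\{0,1\}^N$.*

*(ii) Otherwise, there is $u\in\{0,1\}^N$ with $|\sum_i(u_i-\alpha)y_i|\le\varepsilon N$ for all $y\in S$.*

*Proof.* Choose $r$ and a function $h\colon\{\pm1\}^r\to\{0,1\}$ whose mean $\alpha'$ is within $\varepsilon/2$ of $\alpha$. Encode the universal assignments of $\Phi_0$ using (T1) with $\gamma=\varepsilon2^{-r-1}$. Let $N=n^r$, and index the coordinates of $y$ by $\{1,\dots,n\}^r$. A *line* is a set of $n$ indices obtained by fixing all but one of the $r$ entries.

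Let $\Lambda(y)$ consist of all $a$ such that $|\langle\mathrm{Enc}(a),\sigma\rangle|\ge\gamma n$, where $\sigma$ is the all-one vector or the restriction of $2y-1$ to some line. This list is computable in polynomial time, and $\Lambda(y)=\Lambda(1-y)$. The circuit $\Gamma(y,w)$ checks that $w$ contains, for each $a\in\Lambda(y)$, an extension of $a$ that satisfies all clauses of $\Phi_0$. Then $S$ is closed under complements, and (i) holds.

For (ii), let $a$ have no satisfying extension. Put $c=\mathrm{Enc}(a)$ and $u_{i_1,\dots,i_r}=h(c_{i_1},\dots,c_{i_r})$. If $y\in S$, then $a\notin\Lambda(y)$. Since $y=\frac12(1+(2y-1))$, the inner product of $c$ with the restriction of $y$ to any line is at most $\gamma n$ in absolute value. For a nonempty $T\subseteq\{1,\dots,r\}$, summing over the lines in one direction belonging to $T$ gives
$$\Big|\sum_{i_1,\dots,i_r}y_{i_1,\dots,i_r}\prod_{t\in T}c_{i_t}\Big|\le\gamma N.$$
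The Fourier expansion of $h-\alpha'$ has no constant term, and its coefficients have absolute value at most 1. Hence $|\sum_i(u_i-\alpha')y_i|\le2^r\gamma N=\varepsilon N/2$, which implies (ii). ∎

We describe reductions in terms of *systems*. A system has universal variables, existential variables, and two kinds of constraints.

- An *nae-constraint* requires three existential literals, not necessarily distinct, not to be all equal. For instance, $(e,e,\bar y)$ expresses $e=y$.
- A *link* relates a universal variable $u_i$ to an existential variable $e$. In the SAT case, each $u_i$ has exactly $s_1$ links of the form $u_i\ge e$ and $s_2$ of the form $u_i\le e$. In the NAE case, it has exactly $s$ links of the form $u_i=e$. The variable $e$ may vary from link to link.

**Observation 3.1.** *If $S(\Gamma)$ is closed under complements, then one can compute in polynomial time a set of nae-constraints whose solutions, restricted to $y$, form $S(\Gamma)$.*

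To see this, express $\Gamma=1$ by a 3-CNF formula with variables for the gates. Add one variable $o$, and replace each clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ with $(\ell_1,\ell_2,e_C)$ and $(\bar e_C,\ell_3,o)$, where $e_C$ is new. The solutions with $o=0$ give $S(\Gamma)$, and those with $o=1$ are their complements.

The next lemma records that the usual conversion to bounded appearances, as in [4, 5, 9], is local.

**Lemma 3.2.** *From a system, one can compute in polynomial time an instance $\Phi$ of $X$ with the same universal variables, at most one per clause. The number of clauses is linear in the number of constraints. There are pairwise disjoint sets of clauses, called blocks, one for each constraint and each existential variable of the system, such that the following hold.*

*(i) If the system can be satisfied under a universal assignment $u$, then so can $\Phi$.*

*(ii) Each assignment for $\Phi$ induces an assignment for the system with the same universal values. The induced assignment satisfies a constraint whenever no clause is violated in the blocks of that constraint and of its existential variables.*

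*Proof.* Give every appearance of an existential variable its own copy.

In the SAT case, replace each nae-constraint with the corresponding clause and the clause having the opposite literals. Write each link as a 2-clause. For a variable with copies $x_1,\dots,x_a$, where $a\ge2$, take the cycle $(\bar x_1\vee x_2)\wedge\dots\wedge(\bar x_a\vee x_1)$ as its block. Within each block, replace each 2-clause $C$ with $(C\vee\bar d)\wedge\mathrm{True}(d)$ for a new variable $d$. Every existential literal now appears at most twice. Add copies of $\mathrm{Pad}$ until each appears exactly twice.

In the NAE case, let each copy be unnegated and stand for the literal that it replaces. Each nae-constraint becomes a clause, and each link becomes a copy of $\mathrm{EQ}$. The block of a variable joins consecutive copies by $\mathrm{EQ}$ if their literals have the same sign, and by $\mathrm{NE}$ otherwise. Add copies of $\mathrm{P1}$ until every existential variable appears exactly four times.

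Statement (i) follows from the properties of the enforcers. For (ii), read the value of each variable from its first copy. If its block has no violated clause, then all its copies represent that value. ∎

### 3.2 The threshold for Gap$_{cp}$ $X$

**Theorem 3.1.** *Let $X$ be ∀∃ 3-SAT-$(s_1,s_2,2,2)$ with $\theta=s_1s_2/(s_1+s_2)$, or Monotone ∀∃ NAE-3-SAT-$(s,4)$ with $\theta=s/2$, where $s_1,s_2,s\ge1$. Let $c>0$ be a constant.*

*(i) If $c<\theta$, then Gap$_{cp}$ $X$ is $\Pi_2^P$-hard, even with at most one universal variable per clause.*

*(ii) If $c\ge\theta$, then Gap$_{cp}$ $X$ is in NP.*

*Proof.* For strings $u$ and $y$ of equal length, define
$$d(u,y)=\sum_i\big(s_1(1-u_i)y_i+s_2u_i(1-y_i)\big).$$

For (i), let $\Phi_0$ be an instance of ∀∃ 3-SAT. Apply Lemma 3.1 with $\alpha=s_1/(s_1+s_2)$ and $\varepsilon=(\theta-c)/(s_1+s_2)$. Let $R=s_1N$, and build a system in three steps.

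1. Take $R$ variable-disjoint copies of the constraints that Observation 3.1 gives for $S$. Write $y^a$ for the $a$-th copy of $y$.
2. Introduce universal variables $u_1,\dots,u_N$ and their links, with a new existential variable $e_\lambda$ for each link $\lambda$.
3. For each link $\lambda$ of $u_i$ and each $a\in\{1,\dots,R\}$, add the constraint $e_\lambda=y^a_i$.

Let $\Phi$ be the instance given by Lemma 3.2, so that $p=N$. If $\Phi_0$ is a yes-instance, then for any $u$ we can satisfy the system with $y^a=u$ for all $a$. Hence $\nu(\Phi)=0$.

**3.1.1.** *If $\Phi_0$ is a no-instance, then $\nu(\Phi)\ge cN$.*

Take $u$ from Lemma 3.1(ii), and consider any extension of it. As $R\ge cN$, we may assume that fewer than $R$ clauses are violated. For each $a$, group together the blocks of the variables and constraints of the $a$-th copy and the blocks of the equalities involving $y^a$. These $R$ groups are disjoint, so one of them has no violated clause. Its induced string $y=y^a$ lies in $S$.

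Exactly $d(u,y)$ links would fail if each $e_\lambda$ had the value of the corresponding $y_i$. For each such link $\lambda$, Lemma 3.2(ii) gives a violated clause in the block of $\lambda$ or of $e_\lambda$. These clauses are distinct. Since $s_1(1-\alpha)=s_2\alpha=\theta$, and both $y$ and $1-y$ lie in $S$,
$$d(u,y)=\theta N+s_2\sum_i(u_i-\alpha)(1-y_i)-s_1\sum_i(u_i-\alpha)y_i\ge cN.$$
This proves 3.1.1 and (i).

For (ii), a certificate consists of a satisfying extension of each of the at most four universal assignments $v$ with $v_2=\dots=v_p$. Every yes-instance has a certificate.

Conversely, suppose that a certificate exists, and let $u$ be any universal assignment. If $(v,x)$ violates no clause, then $(u,x)$ violates at most $d(u,v)$ clauses. Suppose that $u_2,\dots,u_p$ contains $a$ ones and $b$ zeros. The certified assignments with $v_1=u_1$ have $d(u,v)=s_2a$ and $d(u,v)=s_1b$. The average of these numbers with weights $s_1/(s_1+s_2)$ and $s_2/(s_1+s_2)$ is $\theta(p-1)$. Therefore $\nu(\Phi)\le\theta(p-1)<cp$. ∎

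The proof of (ii) uses neither the clause size nor the bound on existential appearances, so relaxing these does not raise the threshold. We do not determine the threshold for balanced instances or for three existential appearances. For these variants, the main theorem of [14] yields a constant gap, which answers the question in [9].

**Corollary 3.1.** *There is $\varepsilon>0$ such that Gap$_{\varepsilon m}$ is $\Pi_2^P$-hard for each of the following problems:*

*(i) Balanced ∀∃ 3-SAT-$(2,2,2,2)$ and Balanced ∀∃ 3-SAT-$(1,1,2,2)$;*

*(ii) ∀∃ 3-SAT-$(1,1,2,1)$ and ∀∃ 3-SAT-$(1,1,1,2)$;*

*(iii) Monotone ∀∃ NAE-3-SAT-$(1,t)$ for $t\in\{3,4\}$, with at most one universal variable per clause and, if $t=3$, with any two clauses sharing at most one variable.*

*Proof.* By [14, Theorem 1.1], there are constants $B$ and $\varepsilon_0>0$ such that Gap$_{\varepsilon_0m}$ ∀∃ 3-SAT is $\Pi_2^P$-hard when each variable appears at most $B$ times. Let $\Phi_0$ be such an instance, without unused variables.

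Represent each variable $x$ as $x'\oplus x''$ for two existential variables $x',x''$. Each clause becomes a condition on at most six variables that is closed under complements. Express it by $O(1)$ nae-constraints using Observation 3.1. If $x$ is universal, add two universal variables, with all links of the first going to $x'$ and all links of the second going to $x''$.

Lemma 3.2 gives an instance $\Phi$ of $X$ with linearly many clauses, and yes-instances are preserved. Each violated clause of $\Phi$ exempts only $O(1)$ constraints from Lemma 3.2(ii), and each constraint concerns at most $B$ clauses of $\Phi_0$. Hence $\nu(\Phi)=\Omega(\nu(\Phi_0))$. This settles $t=4$ in (iii).

For (i), let $\Phi$ have $n'$ existential variables. Then $n'\ge p$. If $s_1=s_2=1$, then $3m=2p+4n'$, so 3 divides $n'-p$. Lemmas 3.1 and 3.2 of [9] give yes-instances of types $(2,2,2,2)$ and $(1,1,2,2)$ with a surplus of one and three universal variables, respectively. Adding linearly many disjoint copies balances $\Phi$ without changing $\nu$.

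For the remaining cases, apply the reductions in [9, Theorems 3.4 and 4.1]. These preserve yes-instances and replace each existential variable with four copies tied by a constant-size enforcer. Under a fixed assignment to the new universal variables, the copies are consistent whenever their enforcer is satisfied. Thus $\nu$ decreases by a factor of at most four, while $m$ grows by a constant factor. ∎

## 4 Hardness of beating a random assignment

In this section, truth values are written as $\pm1$.

### 4.1 A game as an enforcer

Fix $\gamma\in(0,1/4)$, and let $\Phi_0$ be an instance of ∀∃ 3-SAT. Apply Lemma 3.1 with $\alpha=1/2$ and $\varepsilon=\gamma/8$. In $\pm1$ notation, part (ii) of that lemma, applied to $y$ and its complement, gives $|\langle u,y\rangle|\le\gamma N/2$ for all $y\in S$. Now apply (T2) with distance parameter $\gamma/4$. We obtain a constant $\kappa>0$ and a formula $\psi(y,z)$ with two properties.

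**(P1)** If $\Phi_0$ is a yes-instance, then every $y\in\{\pm1\}^N$ extends to a satisfying assignment of $\psi$.

**(P2)** Otherwise, there is $u\in\{\pm1\}^N$ such that $|\langle u,y\rangle|\le\gamma N$ whenever $(y,z)$ violates less than a $\kappa$ fraction of the clauses of $\psi$.

In a *basic round*, a referee chooses a clause $C$ of $\psi$ and an index $i\in\{1,\dots,N\}$, uniformly and independently. The referee then chooses $v$ uniformly from the list consisting of $y_i$ and the three variables of $C$. Alice receives $(C,i)$ and answers with an assignment to the listed variables that satisfies $C$. Her *claim* is the value that she gives to $y_i$. Bob receives $v$ and answers with a value for it. The answers are *consistent* if they agree on $v$.

The *full game* has $JL$ independent rounds played in parallel, where $J\ge2$. A uniformly random set $I$ of $L$ rounds is played as above. In every other round, Bob receives Alice's question, and consistency means giving the same answer. Bob is told $I$, but Alice is not.

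Write $W$ and $V$ for the complete questions to Alice and Bob, and $\Sigma_W$ and $\Sigma_V$ for their sets of answers. The map $\pi\colon\Sigma_W\to\Sigma_V$, which depends on $(W,V)$, sends an answer of Alice to the answer of Bob that is consistent with it in all rounds. Let $i_t$ be the index chosen in round $t$, and let $b_t(j)$ be the claim that $j\in\Sigma_W$ makes in that round. For $u$ as in (P2), put
$$\operatorname{cor}(j)=\frac1L\sum_{t\in I}b_t(j)\,u_{i_t}.$$

**Lemma 4.1.** *Let $L$ be sufficiently large in terms of $\gamma$, and let $\Phi_0$ be a no-instance. For any randomized strategies, the answers $j$ of Alice and $\ell$ of Bob satisfy*
$$\mathbb E\big[\mathbf 1[\pi(j)=\ell]\operatorname{cor}(j)^2\big]\le5\gamma.$$

*Proof.* First, consider deterministic strategies for one basic round that are inconsistent with probability $\phi$. Bob's strategy is an assignment $(y,z)$. It violates at most a $4\phi$ fraction of the clauses, and Alice's claim $b$ differs from $y_i$ with probability at most $4\phi$. By (P2), we have $|\langle u,y\rangle|/N\le\gamma+4\phi/\kappa$. Hence
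$$|\mathbb E[bu_i]|\le\gamma+K\phi,\qquad\text{where }K=8+4/\kappa.$$

For $\sigma\in\{\pm1\}$, define a game $G_\sigma$ by adding to a basic round a coin that only Bob sees. It shows heads with probability $\lambda=1/K$. On tails, the players win if they are consistent. On heads, they win if $b=\sigma u_i$. With $\phi$ referring to Bob's strategy on tails, the winning probability is at most
$$(1-\lambda)(1-\phi)+\lambda\,\frac{1+\gamma+K\phi}2\le1-\frac\lambda2+\frac{\lambda\gamma}2=:\omega.$$

Now consider the full game. After conditioning on the players' randomness, on $I$, and on the questions outside $I$, we have deterministic strategies for $L$ independent basic rounds. Let $E_\sigma$ be the event that all these rounds are consistent and $\sigma\operatorname{cor}(j)>4\gamma$. Use the same strategies for $L$ copies of $G_\sigma$, ignoring the coins.

For questions in $E_\sigma$, fewer than $(1-4\gamma)L/2$ claims differ from $\sigma u_{i_t}$. Only these rounds can be lost, each independently with probability $\lambda$. By Chebyshev's inequality, for large $L$, at most $\lambda(1-2\gamma)L/2$ rounds are lost with conditional probability at least $1/2$. In that event, at least $(\omega+\lambda\gamma/2)L$ rounds are won. Thus (T3) with $\eta=\lambda\gamma/2$ gives $\Pr[E_\sigma]\le\lambda\gamma\le\gamma/2$.

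The expectation in the lemma is therefore at most $\gamma+16\gamma^2\le5\gamma$. ∎

### 4.2 Hardness of Fair ∀∃ NAE-$k$-SAT and Fair ∀∃ $k$-SAT

By Observation 2.1, the constant $\mu$ in the next theorem is best possible.

**Theorem 4.1.** *Let $k\ge5$. Let $X$ be Fair ∀∃ NAE-$k$-SAT with $\mu=2^{1-k}$, or Fair ∀∃ $k$-SAT with $\mu=2^{-k}$. For every $\varepsilon\in(0,\mu)$, the problem Gap$_{(\mu-\varepsilon)m}$ $X$ is $\Pi_2^P$-hard.*

*Proof.* It suffices to treat the NAE problem. Indeed, adding for each clause the clause with the opposite literals gives a fair SAT instance with the same $\nu$ and twice as many clauses.

Choose $\gamma\in(0,1/4)$ with $2\gamma+\sqrt{5\gamma}\le\varepsilon$. Choose $d_0$ with $4(5/6)^{d_0}\le\gamma$, and $J\ge d_0^2/\gamma$. Finally, choose $L$ such that Lemma 4.1 applies and $k^2(11/12)^{2^L}\le\gamma$. Given an instance $\Phi_0$ of ∀∃ 3-SAT, form the full game.

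The universal variables of our formula are $u_1,\dots,u_N$. For each question $W$, introduce one existential variable for each pair $\{q,-q\}\subseteq\{\pm1\}^{\Sigma_W}$, and denote its two literals by $g_W(q)$ and $g_W(-q)$. Define literals $f_V(x)$ for $x\in\{\pm1\}^{\Sigma_V}$ in the same way, using separate variables. An existential assignment is thus a family of odd $\pm1$-valued functions $g_W$ and $f_V$.

Generate a random clause as follows.

1. Choose $(W,V)$ as in the game, and choose $t\in I$ uniformly.
2. Choose $x\in\{\pm1\}^{\Sigma_V}$ and $q^1\in\{\pm1\}^{\Sigma_W}$ uniformly and independently.
3. Independently for each $j\in\Sigma_W$, do the following.
   - If $x_{\pi(j)}\ne b_t(j)$, let $q^2_j=q^3_j$ be a new uniform sign.
   - If $x_{\pi(j)}=b_t(j)$, let $(q^2_j,q^3_j)$ be $(-q^1_j,-q^1_j)$, $(-q^1_j,q^1_j)$, or $(q^1_j,-q^1_j)$ with probabilities $5/6$, $1/12$, and $1/12$, respectively.
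4. If $k>5$, choose $q^4,\dots,q^{k-2}\in\{\pm1\}^{\Sigma_W}$ uniformly and independently.
5. Output the clause $\big(u_{i_t}\vee f_V(x)\vee g_W(q^1)\vee\dots\vee g_W(q^{k-2})\big)$.

The answer sets have bounded size, so all probabilities are multiples of $1/M$ for a polynomially bounded $M$. Let $\Phi_1$ be the formula with $M$ clauses that lists the outcomes with the corresponding multiplicities.

**4.1.1.** *If $\Phi_0$ is a yes-instance, then $\nu(\Phi_1)=0$.*

Given $u$, use (P1) to satisfy $\psi$ with $y=u$. Let $j_W$ and $\ell_V$ be the answers read from this assignment, and set $g_W(q)=q_{j_W}$ and $f_V(x)=x_{\ell_V}$. Then $\pi(j_W)=\ell_V$ and $b_t(j_W)=u_{i_t}$. If $f_V(x)\ne u_{i_t}$, the clause is satisfied. Otherwise, the second case of Step 3 applies to $j_W$, and $g_W(q^1),g_W(q^2),g_W(q^3)$ are not all equal. This proves 4.1.1.

**4.1.2.** *If $\Phi_0$ is a no-instance, then $\nu(\Phi_1)\ge\mu(1-\gamma-\sqrt{5\gamma})M$.*

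Take $u$ from (P2), and fix any existential assignment. The fraction of violated clauses is
$$\mu\;\mathbb E\Big[(1+u_{i_t}f_V(x))\prod_{a=1}^{k-2}(1+u_{i_t}g_W(q^a))\Big].\tag{1}$$
Write $g_W(q)=\sum_T\hat g_W(T)\prod_{j\in T}q_j$. As $g_W$ is odd, only sets $T$ of odd size occur, and $\sum_T\hat g_W(T)^2=1$.

Condition on $W,V,t,x$. The factors with $a\ge4$ are independent of the others and have mean 1. The distribution of $(q^1,q^2,q^3)$ is invariant under negating all three points. Hence products of one or three of the values $g_W(q^1),g_W(q^2),g_W(q^3)$ have mean zero. For distinct $a,a'$, independence of the coordinates gives
$$\mathbb E[g_W(q^a)g_W(q^{a'})]=\sum_T\hat g_W(T)^2\prod_{j\in T}\mathbb E[q^a_jq^{a'}_j].$$
For the pairs $(2,3)$, $(1,2)$, and $(1,3)$, the coordinate correlations are $1,0,0$ in the first case of Step 3, and $2/3,-5/6,-5/6$ in the second.

Let $n_T(x)$ count the $j\in T$ with $x_{\pi(j)}=b_t(j)$, and set
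$$F_T(x)=1+(2/3)^{n_T(x)}-2(5/6)^{|T|}\,\mathbf 1[n_T(x)=|T|].$$
Then (1) equals
$$\mu\;\mathbb E_W\sum_T\hat g_W(T)^2\,\mathbb E_{V,t}[A_T],\qquad\text{where }A_T=\mathbb E_x\big[(1+u_{i_t}f_V(x))F_T(x)\big].\tag{2}$$
By convexity, $1+(2/3)^d\ge2(5/6)^d$ for $d\ge1$. Thus $F_T\ge0$ and $A_T\ge0$.

First, suppose that $d=|T|\ge3$. The factor $1+u_{i_t}f_V(x)$ lies in $[0,2]$ and has mean 1, so
$$A_T\ge1+(2/3)^d-4(5/6)^d\,\Pr_x[n_T(x)=d].$$
If $d>d_0$, this is at least $1-\gamma$. If $\pi$ is injective on $T$, then the probability equals $2^{-d}$, and $A_T\ge1$ because $(8/5)^d>4$. Two distinct answers to $W$ differ in some round, and $\pi$ separates them unless that round lies in $I$. Given $W$, the latter event has probability $1/J$. So, for $d\le d_0$, the map $\pi$ is injective on $T$ with probability at least $1-d_0^2/J\ge1-\gamma$. In all cases, $\mathbb E_{V,t}[A_T]\ge1-\gamma$.

Second, suppose that $T=\{j\}$. Then $F_T(x)=1-b_t(j)x_{\pi(j)}$, and therefore
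$$\mathbb E_t[A_T]=1-\hat f_V(\{\pi(j)\})\operatorname{cor}(j).$$

It follows that (2) is at least $\mu(1-\gamma-\Delta)$, where
$$\Delta=\mathbb E_{W,V}\sum_j\hat g_W(\{j\})^2\,\hat f_V(\{\pi(j)\})\operatorname{cor}(j).$$
Let Alice answer each $j$ with probability at least $\hat g_W(\{j\})^2$. Independently, let Bob answer each $\ell$ with probability at least $\hat f_V(\{\ell\})^2$. This is possible by Parseval's identity. The Cauchy–Schwarz inequality and Lemma 4.1 give
$$\Delta^2\le\mathbb E_{W,V}\sum_j\hat g_W(\{j\})^2\,\hat f_V(\{\pi(j)\})^2\operatorname{cor}(j)^2\le5\gamma.$$
This proves 4.1.2.

It remains to remove the clauses with a repeated variable, that is, those in which two points $q^a$ are equal or opposite. Fix $W,V,t$, and select one $j$ from each nonempty fibre of $\pi$. The rounds outside $I$ ensure that there are at least $2^L$ such fibres. With $x$ random, the selected coordinates are independent. At each of them, two given points agree with probability $11/12$, $7/24$, or $1/2$. So a variable is repeated with probability at most $k^2(11/12)^{2^L}\le\gamma$.

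Deleting these clauses gives a fair instance $\Phi_2$ with $m\le M$ clauses. If $\Phi_0$ is a yes-instance, then $\nu(\Phi_2)=0$. Otherwise, $\nu(\Phi_2)\ge\nu(\Phi_1)-\gamma M\ge(\mu-\varepsilon)m$. ∎

### 4.3 Restrictions that rule out the optimal gap

The universal variables in the preceding construction appear an unbounded number of times. We now show that this is necessary, unless NP = co-NP. The last step of the proof uses the idea behind Håstad's bounded-occurrence algorithm [12]. Here, however, the existential variables may appear arbitrarily often.

**Theorem 4.2.** *Let $k\ge3$ and $s\ge1$, and let $X$ be Fair ∀∃ NAE-$k$-SAT or Fair ∀∃ $k$-SAT. There is $\delta=\delta(k,s)\in(0,\mu)$ such that Gap$_{(\mu-\delta)m}$ $X$ is in NP if each universal variable appears at most $s$ times.*

*Proof.* Let $\eta=\mu/4$ and $r=\lceil k/\eta\rceil$. Define
$$D_0=1,\qquad D_{i+1}=\big\lceil sk(kD_i)^2\,2^{kD_i}/\eta\big\rceil,\qquad\delta=\frac{2^{-k-1}\eta}{(kD_r)^2}.$$
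An instance $\Phi$ has $km$ appearances in total. So, for some $i<r$, the existential variables whose number of appearances lies in $(D_i,D_{i+1}]$ appear at most $\eta m$ times altogether. Take the least such $i$, and call these variables *medium*. Call an existential variable *light* if it appears at most $D_i$ times, and *heavy* if it appears more than $D_{i+1}$ times.

Put $b=kD_i$. The number $h$ of heavy variables is at most $km/D_{i+1}$, and so
$$2^bh\le\frac{\eta m}{sb^2}.\tag{3}$$
For a clause $C$, let $\mathcal N(C)$ consist of $C$ and all clauses that share a light variable with it. This relation is symmetric, and $|\mathcal N(C)|\le b$.

Let $\beta$ be an assignment to the heavy variables. Call $C$ *good for $\beta$* if every assignment to the universal variables of $\mathcal N(C)$, together with $\beta$, extends to an assignment that satisfies all of $\mathcal N(C)$. Otherwise, call $C$ *bad*. A *certificate* is an assignment $\beta$ with at most $\eta m$ bad clauses. As $b$ is bounded, certificates can be checked in polynomial time.

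**4.2.1.** *If $\nu(\Phi)=0$, then $\Phi$ has a certificate.*

Suppose that there is no certificate, and fix $\beta$. Each set $\mathcal N(C)$ contains at most $b$ universal variables. It therefore shares a universal variable with $\mathcal N(C')$ for at most $sb^2$ clauses $C'$. By (3), we can greedily select more than $2^bh$ bad clauses whose sets $\mathcal N(C)$ pairwise share no universal variable.

Choose $u$ uniformly at random. For each selected clause, independently and with probability at least $2^{-b}$, the set $\mathcal N(C)$ cannot be satisfied under $u$ and $\beta$. Hence $(u,\beta)$ has a satisfying extension with probability less than $(1-2^{-b})^{2^bh}\le2^{-h}$. By a union bound over the $2^h$ choices of $\beta$, some $u$ has no satisfying extension. This proves 4.2.1.

**4.2.2.** *If $\Phi$ has a certificate $\beta$, then $\nu(\Phi)<(\mu-\delta)m$.*

Fix $u$, and let $P(x)$ be the number of violated clauses as a function of all existential variables. Call a light variable *active* if $P$ depends on it.

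First, suppose that at most $\eta m$ clauses contain an active variable. Let $x$ be any extension of $\beta$, and let $C$ be a good clause with no medium or active variable. Some extension $x'$ of $\beta$ satisfies $\mathcal N(C)$ under $u$. In $x'$, change the light variables of $C$ to their values in $x$. This does not change $P$, and it affects no clause outside $\mathcal N(C)$. Hence all of $\mathcal N(C)$ remains satisfied. The variables of $C$ now have the same values as under $x$, so $x$ satisfies $C$. It follows that $P(x)\le3\eta m<(\mu-\delta)m$.

Second, suppose that more than $\eta m$ clauses contain an active variable. Then there are more than $\eta m/b$ active variables, and each shares a clause with fewer than $b$ others. Select a set $A$ of at least $\eta m/b^2$ of them, no two in a common clause. We can write
$$P=P_0+\sum_{a\in A}x_aP_a,$$
where $P_0$ and the $P_a$ are multilinear polynomials in the variables outside $A$.

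Each $P_a$ is a nonzero polynomial of degree at most $k-1$, so it is nonzero on at least a $2^{1-k}$ fraction of the assignments. Moreover, $2P_a$ is integer-valued, being a difference of two values of $P$. Thus, for a uniformly random assignment outside $A$, we have $\mathbb E|P_a|\ge2^{-k}$, while $\mathbb E P_0=\mu m$ by fairness. Choosing each $x_a$ so that $x_aP_a=-|P_a|$ gives
$$\min_xP(x)\le\mu m-2^{-k}\eta m/b^2<(\mu-\delta)m.$$
This proves 4.2.2 and the theorem. ∎

We close with a remark on the clause size. The NAE statement of Theorem 4.1 fails for $k=3$ unless NP = co-NP. For a fixed $u$, the number of satisfied clauses is half the number of pairs of literals that lie in a common clause and have different values. After representing the constants by one additional variable, maximizing this number amounts to satisfying two-variable equations modulo 2. The Goemans–Williamson algorithm [10], derandomized in [18], does so within a factor of $0.87$. Requiring that it satisfy at least $0.87m$ clauses for every $u$ places Gap$_{0.14m}$ Fair ∀∃ NAE-3-SAT in co-NP, whereas $\mu=1/4$. For the NAE problem, this leaves only $k=4$ open.
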